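# On Dirichlet Process Mixtures for Learning Smooth Distributions in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet process mixtures of Gaussians learn a $\beta$-smooth density on $\mathbb R^d$ at the optimal $L^1$ rate, up to logarithms, without knowing $\beta$. Generative models are often compared under the Wasserstein-1 loss instead, where the optimal rate is faster, and existing theory does not say whether these mixtures attain it. We settle this question for every $d\ge3$, every $\beta>0$, and the three conjugate priors on the shared covariance matrix. With a spherical covariance, the posterior adaptively attains the minimax rate $n^{-(\beta+1)/(2\beta+d)}$ up to logarithms. With a diagonal or inverse-Wishart covariance it does not: its worst-case rate is $n^{-\beta/(2\beta+d-1)+o(1)}$. For $\beta\le1$, this is slower than the rate of the empirical distribution. The loss already occurs in an infinitely smooth one-dimensional marginal of a fixed product distribution.

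## 1 Introduction

Dirichlet process mixtures of Gaussians, also called infinite Gaussian mixture models (Lo, 1984; Escobar and West, 1995; Rasmussen, 2000), are standard nonparametric generative models. They produce a sample by selecting a component at random and adding Gaussian noise to its center. With a covariance shared by all components, the model is
$$
G\sim \mathrm{DP}(\alpha),\qquad \theta_i\mid G\overset{\rm iid}{\sim}G,\qquad X_i\mid\theta_i,\Sigma\sim N(\theta_i,\Sigma), \tag{1}
$$
and $\Sigma$ has an independent prior. Given $X_1,\dots,X_n$ from an unknown density $p_0$, a posterior draw of $(G,\Sigma)$ yields the learned density $p=G*N(0,\Sigma)$.

A common measure of the quality of a generative model is the Wasserstein-1 distance
$$
W_1(\mu,\nu)=\sup_{\mathrm{Lip}(f)\le1}\int f\,d(\mu-\nu). \tag{2}
$$
Smoothness improves the exponent of the optimal rate for this loss when $d\ge3$. The empirical distribution then converges at rate $n^{-1/d}$, whereas the minimax rate for $\beta$-smooth densities is $n^{-(\beta+1)/(2\beta+d)}$ (Liang, 2021; Niles-Weed and Berthet, 2022). Suitably tuned adversarial networks and diffusion models nearly attain the latter rate (Stéphanovitch et al., 2024; Oko et al., 2023).

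For model (1), the established theory concerns the Hellinger and $L^1$ distances. There the posterior contracts at the optimal rate $n^{-\beta/(2\beta+d)}$, up to logarithms and without knowledge of $\beta$ (Kruijer et al., 2010; Shen et al., 2013). Transferring this bound to $W_1$ misses the minimax rate by a polynomial factor. We therefore ask two questions.

**Q1:** *Can an unmodified Dirichlet process mixture attain the minimax Wasserstein rate for smooth densities, without knowing the smoothness?*

**Q2:** *Does the answer survive when the shape of the covariance is also learned? If not, what is the true rate?*

The answer to **Q1** is yes (Theorem 1). The answer to **Q2** is no, and Theorems 2 and 3 identify the exponent.

| Prior on $\Sigma$ | Worst-case $W_1$ rate, up to $n^{o(1)}$ | Example: $d=3$, $\beta=1$ |
|---|---|---|
| spherical | $n^{-(\beta+1)/(2\beta+d)}$ (minimax) | $n^{-2/5}$ |
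| diagonal or inverse-Wishart | $n^{-\beta/(2\beta+d-1)}$ | $n^{-1/4}$ |

Our proof assigns a cost to each covariance, roughly the number of components needed to cover the data. A posterior draw nearly maximizes the likelihood against all competing mixtures at once, up to their costs. Reweighting the draw produces such competitors, and this forces the draw to match the data at every scale.

With a spherical covariance, coarse features are cheap to correct. With a learned shape, roughness in $d-1$ directions can make every component needle-shaped. Correcting a coarse feature in the remaining direction then requires splitting all the needles, and the posterior leaves the feature out. To show that nothing worse happens, we fit local models on overlapping windows and glue them into one competitor. This proves that the posterior cannot become much thinner than smoothness warrants.

## 2 Preliminaries

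We first fix notation and collect the facts that we need about the prior and about Gaussian smoothing.

**Notation.** Throughout, $d\ge3$. We write $B_r$ for the closed Euclidean ball of radius $r$ about the origin, $\mu f=\int f\,d\mu$, and $P_n$ for the empirical distribution. Densities are identified with their laws, and $P_0$ is the law of $p_0$. The $N(0,S)$ density is $\phi_S$, and
$$p_{H,S}=H*\phi_S,\qquad K_\ell\mu=\mu*\phi_{\ell^2I},\qquad |x|_S=|S^{-1/2}x|.$$
The eigenvalues of $\Sigma^{1/2}$ are $\sigma_1\ge\dots\ge\sigma_d$. For $k\geq 1$ we set
$$
h_k=n^{-1/(2\beta+k)},\qquad N_k=h_k^{-k}=nh_k^{2\beta},\qquad h=h_d .
$$

Constants $c,C>0$ depend only on $d$, the prior, the parameters $\beta,L$ of Assumption 2, and any parameter declared fixed. The symbol $\Lambda$ stands for a factor $(\log n)^C$ that may change from line to line. The sample size $n$ is always large.

We denote by $\mathbb P$ the joint law of an i.i.d. sample from $p_0$ and a posterior draw $p=p_{G,\Sigma}$. An event holds *with high probability* (whp) if its probability tends to one, uniformly over the densities under consideration.

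### 2.1 Dirichlet Process Mixtures

Let $\Pi$ denote the prior. The base measure $\alpha$ is a nondegenerate Gaussian law multiplied by a constant $M>0$.

**Definition 1 (Conjugate covariance priors).** The prior on $\Sigma$ is

- *spherical* if $\Sigma=\sigma^2I$ with $\sigma^2$ inverse-gamma;
- *diagonal* if $\Sigma$ is diagonal with i.i.d. inverse-gamma entries;
- *full* if $\Sigma$ is inverse-Wishart.

Let $\mathcal V$ be the corresponding cone of positive definite matrices, and let $\mathcal V_n=\{S\in\mathcal V: n^{-4}I\preceq S\preceq(\log n)I\}$.

**Definition 2 (Cost).** The cost of a covariance $S$ is $\operatorname{cost}(S)=(\det S)^{-1/2}+\|S^{-1}\|_{\rm op}$.

In all three cases, $\Omega=\Sigma^{-1}$ has a density on $\mathcal V$ proportional to $(\det\Omega)^{a}e^{-\operatorname{tr}(\Omega_0\Omega)}$, for some $a\in\mathbb R$ and $\Omega_0\succ0$. Consequently,
$$
\Pi\big((1-\tfrac1n)S^{-1}\preceq\Sigma^{-1}\preceq S^{-1}\big)\ge e^{-\Lambda\operatorname{cost}(S)}\qquad\text{for all }S\in\mathcal V_n. \tag{3}
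$$
Indeed, this set contains an operator-norm ball of radius $1/(2n\log n)$ in the span of $\mathcal V$, on which the density is at least $n^{-C}e^{-C\|S^{-1}\|_{\rm op}}$.

We realize $G=\sum_j\pi_j\delta_{\vartheta_j}$ by stick-breaking (Sethuraman, 1994). The $\vartheta_j$ are i.i.d. from $\alpha/M$, and $-\log\sum_{j>k}\pi_j$ is gamma distributed with shape $k$ and rate $M$. Following Shen et al. (2013), define
$$
\mathcal A_k=\Big\{\sum_{j>k}\pi_j\le\tfrac1n,\quad \max_{j\le k}|\vartheta_j|\le n,\quad \sigma_d^{-2}\le k\Big\}.
$$
For $\log^2n\le k\le n$, we have
$$
\Pi(\mathcal A_k^c)\le \frac{(M\log n)^k}{k!}+Cke^{-cn^2}+Ce^{-ck}\le Ce^{-ck}. \tag{4}
$$

### 2.2 Wasserstein Distance and Gaussian Smoothing

Convolving both measures with a probability measure does not increase $W_1$. In the other direction, a 1-Lipschitz $f$ satisfies $\|f-f*\phi_{\ell^2I}\|_\infty\le\ell\sqrt d$. For densities $\mu,\nu$, this gives
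$$
W_1(\mu,\nu)\le W_1(K_\ell\mu,K_\ell\nu)+\ell\sqrt d\,\|\mu-\nu\|_1. \tag{5}
$$
Let $\mathcal D=\{h,2h,4h,\dots\}$. Iterating (5), we obtain for every $s\ge h$ and all probability measures with finite first moments
$$
W_1(K_h\mu,K_h\nu)\le W_1(K_s\mu,K_s\nu)+C\sum_{\ell\in\mathcal D,\ \ell<s}\ell\,\|K_\ell(\mu-\nu)\|_1. \tag{6}
$$

The following standard estimate applies both to empirical distributions and to Dirichlet processes.

**Lemma 1.** *Fix $C_0\ge1$. Let $\mu$ be a random probability measure with mean $\nu$, such that $\operatorname{Var}(\mu f)\le\nu(f^2)/n$ for bounded $f$. Then*
$$
\mathbb E\Big[W_1(K_h\mu,K_h\nu)+\sum_{\ell\in\mathcal D,\ \ell\le C_0}\ell\,\|K_\ell(\mu-\nu)\|_1\Big]\le Cm_\nu h^{\beta+1},
$$
*where $m_\nu^2=\int(1+|x|)^{d+3}d\nu$.*

*Proof.* For $\ell\le C_0$, the variance bound and Cauchy–Schwarz with the weight $(1+|x|)^{-d-1}$ give
$$
\mathbb E\int(1+|x|)\,|K_\ell(\mu-\nu)|\,dx\le n^{-1/2}\int(1+|x|)\sqrt{\nu*\phi_{\ell^2I}^2}\,dx\le Cm_\nu\,\ell^{-d/2}n^{-1/2}.
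$$
Apply (6) with $s=1$, and bound $W_1(K_1\mu,K_1\nu)$ by $\int|x|\,|K_1(\mu-\nu)|\,dx$. Since $d\ge3$, the sums are geometric. Their largest term is of order $m_\nu h^{1-d/2}n^{-1/2}=m_\nu h^{\beta+1}$. ∎

## 3 Main Results

This section states an optimality result for spherical covariances (Theorem 1), followed by matching lower and upper bounds for learned covariance shapes (Theorems 2 and 3).

**Assumption 1.** The prior is as in Section 2.1, with hyperparameters that do not depend on $n$ or $\beta$.

**Assumption 2.** For some $\beta>0$ and $L\ge1$, the true density belongs to the class $\mathcal P(\beta,L)$ of densities $p_0=e^{-V}$ satisfying
$$
\|V\|_{C^\beta(B_r)}\le Lr^L\quad\text{for all }r\ge1,\qquad V(x)\ge |x|^{1/L}/L-L\quad\text{for all }x .
$$

Here the $C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder seminorm of order $\beta-\lceil\beta\rceil+1$ of the highest ones. Assumption 2 is a multivariate condition of the type used by Kruijer et al. (2010). It covers, for example, a Gaussian density multiplied by any factor of finite $C^\beta$ norm that is bounded away from zero.

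**Theorem 1 (Adaptive Optimality of Spherical Mixtures).** *Suppose Assumptions 1 and 2 hold and the prior is spherical. Then there is a constant $C$ such that*
$$
\sup_{p_0\in\mathcal P(\beta,L)}\mathbb P\Big(W_1(p,p_0)>(\log n)^C\,n^{-\frac{\beta+1}{2\beta+d}}\Big)\to0 .
$$

For large $L$, no method achieves a better exponent, because the usual lower bound (Liang, 2021; Niles-Weed and Berthet, 2022) applies to our class. Add to $\phi_I$ about $h^{-d}$ disjoint smooth mean-zero bumps in the unit cube, of width $h$ and height $\pm ch^\beta$. Two sign patterns that differ in a fixed fraction of places are at $W_1$ distance of order at least $h^{\beta+1}$. Their $n$-sample Kullback–Leibler divergence is at most $Cc^2h^{-d}$, so Fano's lemma applies.

We turn to **Q2**.

**Theorem 2 (Suboptimality under a Learned Covariance).** *Suppose Assumption 1 holds and the prior is diagonal or full. For every $\beta>0$, there exist $L$, a product density $p_0\in\mathcal P(\beta,L)$ with a $C^\infty$ first marginal, and a sequence of sample sizes $n\to\infty$ along which*
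$$
\mathbb P\Big(W_1(p,p_0)\ge\tfrac14e^{-d\sqrt{\log n}}\;n^{-\frac{\beta}{2\beta+d-1}}\Big)\to1 .
$$
*The same bound holds for the first marginals, and with the posterior predictive density in place of $p$. If $p_0\in\mathcal P(\beta,L)$ may depend on $n$, the bound holds along all $n$.*

**Theorem 3 (Matching Upper Bound).** *Suppose Assumptions 1 and 2 hold and the prior is diagonal or full. Then for every $\eta>0$,*
$$
\sup_{p_0\in\mathcal P(\beta,L)}\mathbb P\Big(W_1(p,p_0)>n^{-\frac{\beta}{2\beta+d-1}+\eta}\Big)\to0 .
$$

The gap between the two exponents is always positive:
$$
\frac{\beta+1}{2\beta+d}-\frac{\beta}{2\beta+d-1}=\frac{\beta+d-1}{(2\beta+d)(2\beta+d-1)}. \tag{7}
$$
When $\beta<(d-1)/(d-2)$, the rate in Theorem 2 is also slower than the empirical rate $n^{-1/d}$.

**Comparison to Related Works.** The closest positive result is that of Shen et al. (2013), which builds on Ghosal and van der Vaart (2007) and Kruijer et al. (2010). It gives the adaptive $L^1$ exponent $\beta/(2\beta+d)$. To our knowledge, no better Wasserstein exponent has been published for these posteriors over smoothness classes with $d\ge3$. Theorems 1 and 3 both improve on it, and neither exponent can be improved further.

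Chae et al. (2021) study Wasserstein contraction on the real line. Jacobs et al. (2023) obtain minimax rates for Bayesian histograms without exploiting smoothness. Rousseau and Scricciolo (2024) prove adaptive, nearly minimax $W_1$ rates for Dirichlet process mixtures in one-dimensional deconvolution, and describe Bayesian minimax optimality in the multivariate setting as an open issue. We treat the noiseless multivariate problem. Nguyen (2013), Ascolani (2026) and Bariletto et al. (2026) study a different target, namely the mixing measure when the truth is itself a mixture.

Adaptation to one loss is known to harm another in some cases. Sieve priors can be suboptimal for pointwise or uniform loss (Arbel et al., 2013; Hoffmann et al., 2015), and adaptive priors can bias linear functionals (Castillo and Rousseau, 2015). The failure in Theorem 2 is specific to learning the *shape* of the kernel, since Theorem 1 shows that learning its size is harmless.

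## 4 Proof of Main Results

Set $R=(\log n)^{2L}$ and $B=B_R$. Assumption 2 gives $P_0(B_{R/2}^c)\le n^{-3}$, so whp all observations lie in $B$. Write the log-likelihood and the log-evidence as
$$
\mathcal L(g)=\sum_{i=1}^n\log g(X_i),\qquad \mathcal Z=\log\int e^{\mathcal L(p_{G,\Sigma})}\,d\Pi .
$$

We use two elementary facts. First, for $t\le1$, let $V_t$ be the convolution of $V$ with a smooth compactly supported kernel of bandwidth $t$, whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish. For each fixed $j$,
$$
|V_t-V|\le\Lambda t^\beta,\qquad \|D^jV_t\|\le\Lambda t^{\min(\beta-j,0)}\qquad\text{on }B_{4R}. \tag{8}
$$

Second, let $q$ be a deterministic density with $\int_{B^c}q\le1/n$ and $|\log(q/p_0)|\le\delta$ on $B$, where $n^{-1/2}\le\delta\le1$. Then
$$
\mathcal L(q)\ge\mathcal L(p_0)-\Lambda n\delta^2\qquad\text{whp}. \tag{9}
$$
Indeed, the inequality $x\ge e^x-1-x^2$ on $[-1,1]$ gives $\int_Bp_0\log(q/p_0)\ge-1/n-\delta^2$, and Hoeffding's inequality controls the fluctuation.

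### 4.1 Proof of Adaptive Optimality in Theorem 1

Everything before the last paragraph of this subsection holds for all three priors. We begin with two approximation lemmas, which are proved in the appendices. The first holds for every data set in $B$, so its competitor may depend on the data and on the posterior draw.

**Lemma 2.** *If all $X_i$ lie in $B$, then for every $S\in\mathcal V_n$ and every probability measure $H$,*
$$\mathcal Z\ge\mathcal L(p_{H,S})-\Lambda\operatorname{cost}(S).$$

**Lemma 3.** *Fix an integer $m\ge1$. Let $0\prec S\preceq I$ and $0<\tau\le1/\log n$. Let $F\in C^m(B_{2R})$ satisfy $p_0/2\le e^F\le2p_0$. Suppose the $j$-th derivative of $v\mapsto F(S^{1/2}v)$ has norm at most $\tau^j$ on its domain, for $1\le j\le m$. Then some mixture $q=p_{H,S}$ satisfies*
$$
\int_{B^c}q\le n^{-2},\qquad\Big|\log q-F+\log\int_Be^F\Big|\le C(\tau^m+n^{-2})\quad\text{on }B .
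$$

The next lemma is the testing argument of Ghosal et al. (2000) with the sieve of Shen et al. (2013). We also extract from it a bound on the cost of $\Sigma$.

**Lemma 4.** *Let $E\in[\log^2n,\,n^{1-c}]$ be deterministic, and suppose $\mathcal Z\ge\mathcal L(p_0)-E$ whp. Then whp the posterior gives mass at least $1-1/n$ to the set where*
$$
\sigma_1\le C_0,\qquad \|p-p_0\|_1^2\le \frac{CE\log n}{n},\qquad \operatorname{cost}(\Sigma)\le CE .
$$
*Here $C_0\ge1$ is a constant.*

*Proof.* For any parameter set $A$ and any event $T$ determined by the sample, Fubini's theorem gives
$$
\mathbb E\big[\Pi(A\mid X)\,\mathbf 1_T\,\mathbf 1\{\mathcal Z\ge\mathcal L(p_0)-E\}\big]\le e^E\int_Ap^{\otimes n}(T)\,d\Pi .
$$
We exhibit three sets $A$ for which the right side is at most $Ce^{-E}$, with $T$ holding whp. By Markov's inequality, their union has posterior mass at most $1/n$ whp.

First, choose $r_0\ge1$ with $P_0(B_{r_0})\ge3/4$, and let $C_0=4r_0$. On $A=\{\sigma_1>C_0\}$, we have $\int_{B_{r_0}}p\le1/4$. The event $T=\{P_n(B_{r_0})\ge1/2\}$ then satisfies $p^{\otimes n}(T)\le e^{-n/8}$.

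Second, take $A=\mathcal A_k^c$ with $k=\lceil C_1E\rceil$ and $C_1$ large. Let $T$ be the sure event and use (4).

Third, consider $\mathcal A_k\cap\{\sigma_1\le C_0\}$. Drop the atoms of index greater than $k$, renormalize, and discretize the remaining parameters at precision $n^{-3}$. This places $p$ within $L^1$ distance $C/n$ of one of $n^{Ck}$ fixed densities $q$. Put $\epsilon^2=C_2k\log n/n$ with $C_2$ large. Let $T$ be the event that $|(P_n-P_0)\{q>p_0\}|\le\epsilon$ for all these $q$. It holds whp by Hoeffding's inequality. If $\|p-p_0\|_1\ge6\epsilon$, then $\int_{\{q>p_0\}}(p-p_0)\ge2\epsilon$ for the nearest $q$. Hence $p^{\otimes n}(T)\le e^{-2n\epsilon^2}$ on this third set.

It remains to show that, for every $k$,
$$
(G,\Sigma)\in\mathcal A_k\ \text{ and }\ \|p-p_0\|_1\le\tfrac14\quad\Longrightarrow\quad\operatorname{cost}(\Sigma)\le Ck. \tag{10}
$$
For a large constant $r$, the union of the ellipsoids $\{|x-\vartheta_j|_\Sigma\le r\}$, $j\le k$, has mass at least $1/2$ under $p$. It therefore has mass at least $1/4$ under $p_0$. Its volume is at most $Ck\sqrt{\det\Sigma}$, and $p_0\le e^L$. Thus $(\det\Sigma)^{-1/2}\le Ck$. Finally, $\sigma_d^{-2}\le k$ on $\mathcal A_k$. ∎

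By (8), Lemma 3 applies to $F=-V_h$ and $S=h^2I$, with $m=\lceil\beta\rceil$ and $\tau=\Lambda h^{\beta/m}$. It yields a mixture with $|\log(q/p_0)|\le\Lambda h^\beta$ on $B$. Lemma 2, (9) and Lemma 4 now give, whp,
$$
\mathcal Z\ge\mathcal L(p_0)-\Lambda N_d,\qquad \|p-p_0\|_1\le\Lambda h^\beta,\qquad \operatorname{cost}(\Sigma)\le\Lambda N_d,\qquad n^{-1}I\preceq\Sigma\preceq C_0^2I. \tag{11}
$$

To go beyond the $L^1$ rate, we compare $p$ with its own reweightings. This is in the spirit of the score-equation analysis of maximum likelihood estimators in weak norms (Nickl, 2007). Define
$$
\Sigma_\ell=(\Sigma^{-1}+\ell^{-2}I)^{-1},\qquad \Delta_\ell=\frac{\operatorname{cost}(\Sigma_\ell)}n,\qquad \bar G(d\theta)=\frac1n\sum_{i=1}^n\frac{\phi_\Sigma(X_i-\theta)}{p(X_i)}\,G(d\theta).
$$
Thus $\bar G$ is the result of one EM update of the weights of $G$.

**Lemma 5.** *Whp, the following hold for all $\ell\in[h,C_0]$.*

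*(i) $\|K_\ell(p-P_n)\|_1\le\Lambda\sqrt{\Delta_\ell}$.*

*(ii) If $\ell\ge\sigma_1$, then $W_1(K_\ell P_n,K_\ell\, p_{\bar G,\Sigma})\le\Lambda\ell\sqrt{\Delta_\ell}$.*

*Proof.* **Step 1: Near-maximality.** By Bayes' formula, the set $\{\mathcal L(p)<\mathcal Z-\log n\}$ has posterior mass at most $1/n$. Lemma 2 therefore implies that whp
$$
\mathcal L(p_{H,S})-\mathcal L(p)\le\Lambda\operatorname{cost}(S)\qquad\text{for all }H\text{ and all }S\in\mathcal V_n. \tag{12}
$$
Fix a sample and a draw satisfying (11) and (12). Then $\Sigma_\ell\in\mathcal V_n$. The rest of the proof is deterministic.

**Step 2: Reweighting.** Consider the chain $\theta\sim G$, $X\sim N(\theta,\Sigma)$, $Y\sim N(X,\ell^2I)$. Let $J$ be the law of $(\theta,Y)$, and let $J_x$ be its conditional law given $X=x$. Put $\hat J=n^{-1}\sum_iJ_{X_i}$. The marginals of $J$ are $G$ and $K_\ell p$, and those of $\hat J$ are $\bar G$ and $K_\ell P_n$.

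Given $(\theta,Y)$, the variable $X$ is Gaussian with covariance $\Sigma_\ell$. Hence, whenever $Je^\psi<\infty$, the density
$$q(x)=p(x)\,\frac{J_xe^\psi}{Je^\psi}$$
is a Gaussian mixture with covariance $\Sigma_\ell$. For $\hat J$-integrable $\psi$, Jensen's inequality and (12) give
$$
\hat J\psi-\log Je^\psi\le\frac{\mathcal L(q)-\mathcal L(p)}n\le\Lambda\Delta_\ell. \tag{13}
$$

**Step 3: Choosing the weights.** Take $\psi=\lambda f(Y)$ with $|f|\le1$ and $\lambda>0$. By Hoeffding's lemma, (13) implies
$$\lambda\,(K_\ell P_n-K_\ell p)f\le\lambda^2/2+\Lambda\Delta_\ell .$$
Optimizing over $\lambda$ and $f$ proves (i).

Next let $f$ be 1-Lipschitz, put $u=f*\phi_{\Sigma+\ell^2I}$, and take $\psi=\lambda(f(Y)-u(\theta))$. If $\ell\ge\sigma_1$, Gaussian concentration conditional on $\theta$ gives $\log Je^\psi\le\lambda^2\ell^2$. Since $\bar Gu=(K_\ell\,p_{\bar G,\Sigma})f$, we get
$$\lambda\,(K_\ell P_n-K_\ell\,p_{\bar G,\Sigma})f\le\lambda^2\ell^2+\Lambda\Delta_\ell .$$
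Optimizing proves (ii). ∎

Dirichlet conjugacy shows that the EM update barely moves $G$.

**Lemma 6.** *Whp, $W_1(K_h\bar G,K_hG)\le\Lambda h^{\beta+1}$.*

*Proof.* Extend the posterior draw by the latent variables $\theta_1,\dots,\theta_n$ of (1), and let $G_n$ be their empirical distribution. Let $\mathcal E$ be the event that all $X_i\in B$ and $n^{-1}I\preceq\Sigma\preceq C_0^2I$. It holds whp and depends only on $(X,\Sigma)$.

Given $X$, $\Sigma$ and $(\theta_j)_{j\ne i}$, the law of $\theta_i$ is proportional to
$$e^{-|X_i-\theta|_\Sigma^2/2}\Big(\alpha+\sum_{j\ne i}\delta_{\theta_j}\Big)(d\theta)$$
(Escobar and West, 1995). On $\mathcal E$, the normalizing constant is at least $e^{-1/2}\alpha(X_i+B_{1/\sqrt n})\ge e^{-\Lambda}$. The conditional probability that $|\theta_i-X_i|>r$ is thus at most $(M+n)e^{\Lambda-r^2/(2C_0^2)}$. It follows that $\mathbb E[\mathbf 1_{\mathcal E}|\theta_i|^{d+3}]\le\Lambda$.

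Given $(X,\Sigma,\theta_1,\dots,\theta_n)$, we have $G\sim\mathrm{DP}(\alpha+nG_n)$ (Ferguson, 1973). Its mean is $\nu=(\alpha+nG_n)/(M+n)$, and $\operatorname{Var}(Gf)\le\nu(f^2)/n$. The moment bound and Lemma 1 give
$$
\mathbb E[\mathbf 1_{\mathcal E}W_1(G_n,\nu)]\le\Lambda/n,\qquad \mathbb E[\mathbf 1_{\mathcal E}W_1(K_h\nu,K_hG)]\le\Lambda h^{\beta+1}.
$$
Finally, $\bar G=\mathbb E[G_n\mid X,G,\Sigma]$. By convexity of $W_1$,
$$\mathbb E[\mathbf 1_{\mathcal E}W_1(K_h\bar G,K_hG)]\le\mathbb E[\mathbf 1_{\mathcal E}W_1(K_hG_n,K_hG)]\le\Lambda h^{\beta+1}.$$
Markov's inequality completes the proof. ∎

We can now bound the Wasserstein error in terms of $\Sigma$ alone.

**Lemma 7.** *Let $s=\max(\sigma_1,h)$. Whp,*
$$
W_1(p,p_0)\le\Lambda h^{\beta+1}+\Lambda\sup_{h\le\ell\le s}\ell\sqrt{\frac{\min\{N_d,\operatorname{cost}(\Sigma_\ell)\}}n}.
$$

*Proof.* By (5) and (6),
$$
W_1(p,p_0)\le Ch\|p-p_0\|_1+C\sum_{\ell\in\mathcal D,\ \ell<s}\ell\,\|K_\ell(p-p_0)\|_1+W_1(K_sp,K_sp_0).
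$$
The first term is at most $\Lambda h^{\beta+1}$ by (11). In the second term, (11) and Lemma 5(i) give
$$\|K_\ell(p-p_0)\|_1\le\Lambda\min\{h^\beta,\sqrt{\Delta_\ell}\}+\|K_\ell(P_n-p_0)\|_1 .$$
There are $O(\log n)$ scales, and $h^\beta=\sqrt{N_d/n}$. By Lemma 5(ii), the third term is at most
$$
W_1(K_hG,K_h\bar G)+\Lambda s\sqrt{\Delta_s}+W_1(K_hP_n,K_hp_0).
$$
Here $\operatorname{cost}(\Sigma_s)\le\Lambda N_d$, because $\Sigma_s\succeq\Sigma/2$. Lemma 6 controls the term involving $\bar G$. Lemma 1 and Markov's inequality control all terms that compare $P_n$ with $p_0$. ∎

*Proof of Theorem 1.* Here $\Sigma=\sigma^2I$. If $\sigma\le h$, the supremum in Lemma 7 is at most $h\sqrt{N_d/n}=h^{\beta+1}$. If $\sigma>h$, then $\operatorname{cost}(\Sigma_\ell)\le C\ell^{-d}$ for $h\le\ell\le\sigma$. The supremum is then at most $Ch^{1-d/2}n^{-1/2}=Ch^{\beta+1}$. ∎

### 4.2 Proof of the Lower Bound in Theorem 2

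We place a detectable fast oscillation in coordinates $2,\dots,d$ and a slightly weaker slow oscillation in coordinate 1.

**Step 1: Constructing the density.** For sample sizes $n_1<n_2<\cdots$, put
$$
\xi_k=e^{\sqrt{\log n_k}},\quad b_k=n_k^{-\frac{\beta}{2\beta+d-1}},\quad \omega_k=\xi_k^{\,d},\quad t_k=\xi_kn_k^{-\frac1{2\beta+d-1}},\quad u_k=\xi_k^{\beta/2}b_k .
$$
Define
$$
p_0(x)=\phi_I(x)\Big(1+\sum_kb_k\sin(\omega_kx_1)\Big)\prod_{i=2}^d\Big(1+\sum_ku_k\sin(x_i/t_k)\Big).
$$
Note that $u_kt_k^{-\beta}=\xi_k^{-\beta/2}$. Starting from any sufficiently large $n_1$, we can let $n_k$ grow so fast that:

- $\sum_k(b_k+u_k)\le1/4$ and $\sum_k(b_k\omega_k^\beta+u_kt_k^{-\beta})\le1$;
- $\sum_kb_k\omega_k^r<\infty$ for every $r$;
- $\sum_{j>k}(b_j+u_j)\le1/n_k$ for every $k$;
- $\max(\omega_j,1/t_j)\le\log n_k\le1/t_k$ whenever $j<k$.

The perturbations are odd, so $p_0$ is a product of probability densities. It lies in $\mathcal P(\beta,L)$ for some $L=L(\beta,d)$, and its first marginal is $C^\infty$. From now on $n=n_k$, and we drop the index $k$.

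**Step 2: Bounding the cost of the posterior.** Obtain a density $q$ from $p_0$ by keeping only the terms $j<k$ in the first coordinate and the terms $j\le k$ in the others. Then $|\log(q/p_0)|\le Cb$ everywhere.

Let $T=\operatorname{diag}((\log n)^{-2},t^2,\dots,t^2)$. Convolution with $N(0,T_{ii})$ multiplies each retained sine in coordinate $i$ by a factor in $[e^{-1/2},1]$. Since $e^{1/2}/4<1$, we can write $q=\phi_I\cdot(\phi_T*W)$ for a bounded function $W\ge0$. Each product $\phi_I(x)\phi_T(x-y)$ is proportional in $x$ to a Gaussian density with covariance $S=(I+T^{-1})^{-1}$. Hence $q$ is a mixture with this diagonal covariance. As $d\ge3$,
$$\operatorname{cost}(S)\le\Lambda(t^{-(d-1)}+t^{-2})\le\Lambda N_{d-1}.$$
Since $nb^2=N_{d-1}$, Lemma 2 and (9) allow us to apply Lemma 4 with $E=\Lambda N_{d-1}$. Whp, the posterior therefore gives mass at least $1-1/n$ to the set where
$$
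\|p-p_0\|_1\le\Lambda b,\qquad \det\Sigma\ge \frac{1}{\Lambda N_{d-1}^{2}}. \tag{14}
$$

**Step 3: The components are thin in $d-1$ directions.** For $Z\sim N(0,1)$ and $\lambda,\lambda'>0$,
$$\mathbb E[\sin(\lambda Z)\sin(\lambda'Z)]=\tfrac12\big(e^{-(\lambda-\lambda')^2/2}-e^{-(\lambda+\lambda')^2/2}\big).$$
This is nonnegative, and it exceeds $1/3$ when $\lambda=\lambda'\ge1$. Thus
$$\int p_0\sin(\omega x_1)\ge b/3,\qquad \int p_0\sin(x_i/t)\ge u/3\quad(i\ge2).$$
On the other hand, every mixture with covariance $\Sigma$ satisfies
$$
\Big|\int p\,\sin(\lambda x_i)\Big|\le e^{-\lambda^2\Sigma_{ii}/2}. \tag{15}
$$
The ratio $u/b=\xi^{\beta/2}$ exceeds every power of $\log n$. So (14) and (15) force $e^{-\Sigma_{ii}/(2t^2)}\ge u/4\ge1/n$. Hence $\Sigma_{ii}\le2t^2\log n$ for $i\ge2$.

**Step 4: The components are long in the first direction.** By Hadamard's inequality and (14),
$$
\Sigma_{11}\ge\frac{\det\Sigma}{\prod_{i\ge2}\Sigma_{ii}}\ge\frac{1}{\Lambda N_{d-1}^2\,t^{2(d-1)}}=\frac{1}{\Lambda\,\xi^{2(d-1)}}.
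$$
Thus $\omega^2\Sigma_{11}\ge\xi^2/\Lambda$, and (15) gives $|\int p\sin(\omega x_1)|\le1/n$. Averaging over the posterior gives the bound $2/n$ for the predictive density.

The function $\sin(\omega x_1)/\omega$ is 1-Lipschitz and depends only on $x_1$. Each of the distances in Theorem 2 is therefore at least
$$\frac{b/3-2/n}{\omega}\ge \frac b{4\omega}=\tfrac14e^{-d\sqrt{\log n}}\,n^{-\frac\beta{2\beta+d-1}} .$$
None of the constants depends on the sequence $(n_k)$, so choosing $n_1=n$ proves the last assertion. ∎

### 4.3 Proof of the Upper Bound in Theorem 3

The bound $\operatorname{cost}(\Sigma)\le\Lambda N_d$ is too weak for Theorem 3. We must compare $\Sigma$ with a covariance that is thicker in its thin directions and nearly unchanged in the others. Both models may fit $p_0$ poorly in the long directions, so separate approximation bounds do not suffice. The next lemma bounds the *difference* between their fits.

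**Lemma 8.** *Fix $\eta\in(0,1/2)$ and $k\in\{2,\dots,d-1\}$, and let $t=h_k$. Suppose $(2n)^{-1}I\preceq\Gamma\preceq C_0^2I$, and put $S=n^{-4\eta}(\Gamma+t^2I)$. Define*
$$\mathcal C_\Gamma=\{p_{H,\Gamma}+n^{-2}: H\text{ is a subprobability measure}\}.$$
*There is a mixture $q$ with covariance $S$ such that $|\log(q/p_0)|\le1$ on $B$ and*
$$
\int_Bp_0\log(g/q)\le\Lambda t^{2\beta}\qquad\text{for every }g\in\mathcal C_\Gamma .
$$

*Proof.* We fit log-polynomial densities on overlapping windows, using the local likelihood of Hjort and Jones (1996) and Loader (1996), and then average the fits. Note that $t^{2\beta}\ge1/n$.

**Step 1: Overlapping windows.** Put $A=n^{-\eta}\Gamma^{1/2}$ and $m=\lceil2/\eta\rceil$. Fix a smooth probability density $w$ supported in $B_1$. For $y\in B_{3R}$, define the local likelihood of a function $f$ on $B_1$ by
$$
\Phi_y(f)=\int w(z)\big[p_0(y+Az)f(z)-e^{f(z)}\big]\,dz .
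$$
Let $\mathcal T$ be the space of polynomials of degree less than $m$.

For $j\le m$, we have $\|D^j\phi_I\|\le\Lambda\phi_I+n^{-d-2}$. Also $(\det\Gamma)^{-1/2}\le n^d$. Hence, for $g\in\mathcal C_\Gamma$, the derivatives of $v\mapsto g(\Gamma^{1/2}v)$ up to order $m$ are at most $\Lambda$ times the function itself. The derivatives of its logarithm are then at most $\Lambda$. By Taylor's theorem, $\log g(y+A\,\cdot)$ is within $\Lambda n^{-2}$ of $\mathcal T$, uniformly on $B_1$. Therefore
$$
\Phi_y\big(\log g(y+A\,\cdot)\big)\le\sup_{f\in\mathcal T}\Phi_y(f)+\Lambda n^{-2}\int w(z)\,(p_0+g)(y+Az)\,dz. \tag{16}
$$

**Step 2: Local fits.** Let $\mathbf z$ be the vector of monomials of degree less than $m$, and put $\Psi(a)=\int w(z)e^{a\cdot\mathbf z}dz$. This function is smooth and has a positive definite Hessian. So $\nabla\Psi$ has a smooth inverse $a(\cdot)$ on a fixed closed ball $U$ centered at $\mu^0=\nabla\Psi(0)$.

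For $\mu\in U$, the vector $a(\mu)$ is the global maximizer of $a\cdot\mu-\Psi(a)$. For $\mu,\tilde\mu\in U$, the optimality of $a(\tilde\mu)$ at $\tilde\mu$ implies
$$
\sup_a\{a\cdot\mu-\Psi(a)\}-\{a(\tilde\mu)\cdot\mu-\Psi(a(\tilde\mu))\}\le(a(\mu)-a(\tilde\mu))\cdot(\mu-\tilde\mu)\le C|\mu-\tilde\mu|^2. \tag{17}
$$
Define
$$
\mu(y)=\int w(z)\,\mathbf z\,e^{V_t(y)-V(y+Az)}dz,\qquad \tilde\mu(y)=\int w(z)\,\mathbf z\,e^{V_t(y)-V_t(y+Az)}dz .
$$
By (8), both exponents are at most $\Lambda(t^\beta+n^{-\eta\min(\beta,1)})=o(1)$ in absolute value. Thus both vectors equal $\mu^0+o(1)$, and $|\mu(y)-\tilde\mu(y)|\le\Lambda t^\beta$. Our local fit is
$$f_y(z)=-V_t(y)+a(\tilde\mu(y))\cdot\mathbf z .$$
Up to a term that does not depend on $a$, the value $\Phi_y(-V_t(y)+a\cdot\mathbf z)$ equals $e^{-V_t(y)}(a\cdot\mu(y)-\Psi(a))$. Hence (17) gives
$$
\sup_{f\in\mathcal T}\Phi_y(f)\le\Phi_y(f_y)+\Lambda t^{2\beta}p_0(y). \tag{18}
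$$

**Step 3: Gluing the fits.** For $x\in B_{2R}$, set
$$F(x)=\int w(z)\,f_{x-Az}(z)\,dz .$$
Since $a(\mu^0)=0$, both $f_{x-Az}(z)$ and $F(x)$ equal $-V(x)+o(1)$, uniformly.

Combine (16) and (18), integrate over $y\in B$, and substitute $x=y+Az$. The term $\int_B\int w(z)g(y+Az)\,dz\,dy$ is at most $1+1/n$. The other integrands arising from $\Phi_y$ are bounded in absolute value by $\Lambda w(z)p_0(x)$. Replacing their domain $B+Az$ by $B$ therefore changes them by at most $\Lambda n^{-3}$. We obtain
$$
\int_Bp_0\log g-1-\Lambda t^{2\beta}\le\int_B\int w(z)\big[p_0(x)f_{x-Az}(z)-e^{f_{x-Az}(z)}\big]dz\,dx\le\int_B(p_0F-e^F),
$$
where the last step is Jensen's inequality.

Let $Z_F=\int_Be^F=1+o(1)$. Using $\log Z_F\le Z_F-1$ and $P_0(B^c)\le n^{-3}$, we conclude that
$$
\int_Bp_0\log g\le\int_Bp_0\,(F-\log Z_F)+\Lambda t^{2\beta}. \tag{19}
$$

**Step 4: Returning to a Gaussian mixture.** The function $F$ is a fixed finite sum of terms $\int w(z)z^\kappa b_\kappa(x-Az)\,dz$, where $b_\kappa(y)$ is a coefficient of $f_y$. By (8) and the chain rule, $\|D^jb_\kappa\|\le\Lambda t^{-j}$ for $0\le j\le m$.

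Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i^2$. A derivative in direction $i$ can be placed on $b_\kappa$, which costs $1/t$. It can instead be moved onto $w(z)z^\kappa$ by parts, which costs $n^\eta/\gamma_i$. Taking the cheaper option in each direction gives
$$
|\partial_1^{j_1}\cdots\partial_d^{j_d}F|\le\Lambda\prod_i\Big(\frac{n^\eta}{\sqrt{\gamma_i^2+t^2}}\Big)^{j_i}\qquad\text{for }j_1+\dots+j_d\le m .
$$
Lemma 3 thus applies to $F$ and $S$ with $\tau=\Lambda n^{-\eta}$. It yields a mixture $q$ with $|\log q-F+\log Z_F|\le\Lambda n^{-2}$ on $B$. Together with (19), this proves the lemma. ∎

We now convert this comparison into a bound on the posterior cost.

**Lemma 9.** *Fix $\eta>0$ and $k\in\{2,\dots,d-1\}$. Whp,*
$$
\operatorname{cost}(\Sigma)\le n^{\eta}\Big(N_k+\operatorname{cost}(\Sigma+h_k^2I)+N_d^{1/2}\Big).
$$

*Proof.* It suffices to prove the bound with $\Lambda n^{2d\eta}$ in place of $n^\eta$, for each $\eta\in(0,1/2)$.

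**Step 1: Convex reference classes.** Take a $(10n)^{-1}$-net, in operator norm, of $\{\Sigma\in\mathcal V:n^{-1}I\preceq\Sigma\preceq C_0^2I\}$, and multiply its elements by $3/4$. This gives at most $n^C$ matrices $\Gamma$. Every $\Sigma$ in the set satisfies $\Gamma\preceq\Sigma\preceq2\Gamma$ for one of them.

For each $\Gamma$, let $g^*$ maximize $\int_Bp_0\log g$ over the convex class $\mathcal C_\Gamma$. A maximizer exists by vague compactness of the subprobability measures and bounded convergence. As in Kleijn and van der Vaart (2006), first-order optimality gives $\int_Bp_0\,g/g^*\le1$ for all $g\in\mathcal C_\Gamma$.

If $\Sigma\succeq\Gamma$, then $p+n^{-2}\in\mathcal C_\Gamma$. Hence every parameter set $A\subset\{\Sigma\succeq\Gamma\}$ satisfies
$$
\mathbb E\Big[\mathbf 1\{\text{all }X_i\in B\}\int_Ae^{\mathcal L(p)-\mathcal L(g^*)}d\Pi\Big]\le\Pi(A). \tag{20}
$$

**Step 2: Comparing the evidence with $g^*$.** Let $q$ and $S$ be given by Lemma 8, and note that $S\in\mathcal V_n$. For $g\in\{g^*,q\}$, put
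$$D_g=n\int_Bp_0\log(p_0/g)+2 .$$
We have $|\log(p_0/g)|\le\Lambda$ on $B$ and $\int_B(g-p_0)\le2/n$. The inequality $x^2\le C(1+|x|)(e^{-x}-1+x)$ then shows that $D_g\ge0$ and $n\int_Bp_0\log^2(p_0/g)\le\Lambda D_g$. By Bernstein's inequality and a union bound, whp
$$
|\mathcal L(p_0)-\mathcal L(g)-D_g|\le\Lambda(\sqrt{D_g}+1) \tag{21}
$$
for all $\Gamma$ and both choices of $g$.

Write the first bound in (11) as $\mathcal Z\ge\mathcal L(p_0)-\Lambda_0N_d$. If $D_{g^*}\ge2\Lambda_0N_d$, then (21) gives $\mathcal L(g^*)\le\mathcal L(p_0)-D_{g^*}/2\le\mathcal Z$. Otherwise, we combine (21) with the bound $D_q\le D_{g^*}+\Lambda N_k$ from Lemma 8 and the bound $\mathcal Z\ge\mathcal L(q)-\Lambda\operatorname{cost}(S)$ from Lemma 2. In both cases,
$$
\mathcal L(g^*)-\mathcal Z\le E_\Gamma:=\Lambda\big(N_k+\operatorname{cost}(S)+N_d^{1/2}\big). \tag{22}
$$

**Step 3: Bounding the number of components.** Let $r_\Gamma=\lceil E_\Gamma\log n\rceil$, and suppose $r_\Gamma\le n$. Restrict to the event that all $X_i\in B$ and (22) holds. By (20) and (4), the expected posterior mass of $\{\Sigma\succeq\Gamma\}\setminus\mathcal A_{r_\Gamma}$ on this event is at most
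$$Ce^{E_\Gamma-cr_\Gamma}\le e^{-\log^2n}.$$
A union bound over $\Gamma$, together with (10) and (11), shows that whp $\operatorname{cost}(\Sigma)\le Cr_\Gamma$ whenever $\Sigma\succeq\Gamma$. If $r_\Gamma>n$, the same conclusion follows directly from (11).

Finally, choose $\Gamma$ with $\Gamma\preceq\Sigma\preceq2\Gamma$. Then $\operatorname{cost}(S)\le Cn^{2d\eta}\operatorname{cost}(\Sigma+h_k^2I)$, which completes the proof. ∎

*Proof of Theorem 3.* Work on the event where (11), Lemma 7 and Lemma 9 hold, the last for all $k\in\{2,\dots,d-1\}$. By (7), we have $h^{\beta+1}\le h_{d-1}^\beta$, or equivalently $h^2N_d\le N_{d-1}$. Since $\eta$ is arbitrary, Lemma 7 reduces the theorem to
$$
\ell^2\min\{N_d,\operatorname{cost}(\Sigma_\ell)\}\le Cn^\eta N_{d-1}\qquad\text{for }h<\ell\le\sigma_1. \tag{23}
$$

Write $N_k=n^{a_k}$ with $a_k=k/(2\beta+k)$, and let $\delta=a_d-a_{d-1}$. If $\ell^2\le n^{-\delta}$, then $\ell^2N_d\le N_{d-1}$ and (23) holds. So assume $\ell>n^{-\delta/2}$, and let $j\ge1$ be the number of indices $i$ with $\sigma_i\ge\ell$.

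If $j=d$, then $\ell^2\operatorname{cost}(\Sigma_\ell)\le C\ell^{2-d}\le Ch^2N_d$, and (23) holds.

If $j\le d-1$, take $k=\max(d-j,2)$. Comparing eigenvalues gives
$$
\operatorname{cost}(\Sigma_\ell)\le C\operatorname{cost}(\Sigma)\prod_{i\le j}\frac{\sigma_i}\ell+\ell^{-2},\qquad \operatorname{cost}(\Sigma+h_k^2I)\le N_k\prod_{i\le j}\sigma_i^{-1}+N_k .
$$
By Lemma 9 and the bounds $n^{-\delta/2}<\ell\le\sigma_1\le C_0$,
$$
\ell^2\operatorname{cost}(\Sigma_\ell)\le Cn^\eta\,n^{(j-2)_+\delta/2}\big(N_k+N_d^{1/2}\big).
$$
The sequence $a_k$ is concave and $a_0=0$, so each increment up to index $d$ is at least $\delta$. Moreover, $d-1-k=\min(j-1,d-3)\ge(j-2)_+$. Therefore
$$
a_k+\frac{(j-2)_+\delta}2\le a_{d-1},\qquad \frac{a_d}2+\frac{(j-2)_+\delta}2\le\frac{a_{d-1}+(d-2)\delta}2\le a_{d-1}.
$$
This proves (23). ∎

## 5 Conclusion

We have determined the worst-case Wasserstein-1 exponent of Dirichlet process Gaussian mixtures with a shared conjugate covariance, for all smoothness levels and all $d\ge3$. A spherical covariance is adaptively minimax optimal up to logarithms. A diagonal or full covariance keeps the same $L^1$ guarantee but loses a polynomial factor in Wasserstein distance.

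Our bounds match only up to subpolynomial factors, and they concern positive densities with light tails. We have not treated dimension two or mixtures in which each component has its own covariance. The lower bound relies on all components sharing one shape, so component-specific covariances may behave differently.

## Appendix A: A Lower Bound on the Evidence

We prove Lemma 2. The first step uses local moment matching, as in Ghosal and van der Vaart (2007).

**Step 1: Discretizing the mixing measure.** Replace $H$ by $(1-1/n)H+P_n/n$. This lowers $\mathcal L(p_{H,S})$ by at most 2 and ensures that $p_{H,S}(X_i)\ge n^{-2}\phi_S(0)$.

Tile $\mathbb R^d$ by the images of unit cubes under $S^{1/2}$. Call a tile *near* $X_i$ if its $|\cdot|_S$-distance from $X_i$ is at most $\sqrt{8\log n}$. The tiles near some observation lie in a ball of radius $\Lambda$, so there are at most $\Lambda(\det S)^{-1/2}$ of them. Discard all other tiles.

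Put $r=\lceil5e^2\log n\rceil$. By Carathéodory's theorem, the restriction of $H$ to each remaining tile can be replaced by a measure on its closure with at most $\Lambda$ atoms and the same moments up to degree $2r$. Call the resulting subprobability measure $H'$.

On a tile near $X_i$, we have $v:=|X_i-\theta|_S^2/2\le5\log n$. Thus $e^{-v}$ is within $(ev/r)^r\le n^{-4}$ of a polynomial in $\theta$ of degree at most $2r$. On every other tile, $e^{-v}\le n^{-4}$. Hence
$$
p_{H',S}(X_i)\ge p_{H,S}(X_i)-2n^{-4}\phi_S(0)\ge(1-2n^{-2})\,p_{H,S}(X_i).
$$

**Step 2: Enclosing the atoms.** Let $U_1,\dots,U_k$ be the cells of a grid of side $n^{-6}$ that contain atoms of $H'$. Then $k\le\Lambda\operatorname{cost}(S)$ and $\alpha(U_j)\ge e^{-\Lambda}$.

On each $U_j$, the function $\log\phi_S(X_i-\cdot)$ varies by at most $\Lambda n^4n^{-6}\le1/n$. Choose $y_j\in U_j$, and set $w_j=H'(U_j)$ and $f_{ij}=\phi_S(X_i-y_j)$. Then
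$$
p_{G,S}(X_i)\ge e^{-1/n}\sum_jG(U_j)f_{ij},\qquad \sum_jw_jf_{ij}\ge e^{-1/n}p_{H',S}(X_i).
$$

**Step 3: Integrating over the prior.** Write $(a)_l=a(a+1)\cdots(a+l-1)$. We have $(a)_l\ge a\,l!/n$ for $1\le l\le n$, and $(M)_n\le n!\,(n+1)^{\lceil M\rceil}$. For nonnegative integers with $n_1+\dots+n_k=n$, the Dirichlet moment formula gives
$$
\int\prod_jG(U_j)^{n_j}\,d\Pi=\frac{\prod_j(\alpha(U_j))_{n_j}}{(M)_n}\ge e^{-\Lambda k}\,\frac{\prod_jn_j!}{n!}\ge e^{-\Lambda k}\prod_jw_j^{n_j}.
$$
The last inequality holds because each term in the multinomial expansion of $(\sum_jw_j)^n$ is at most one. Expanding $\prod_i\sum_jG(U_j)f_{ij}$ term by term, we obtain
$$\int e^{\mathcal L(p_{G,S})}\,d\Pi(G)\ge e^{\mathcal L(p_{H,S})-\Lambda k}.$$
On the event in (3), we have $\phi_\Sigma\ge(1-1/n)^{d/2}\phi_S$ pointwise. Since $G$ and $\Sigma$ are independent under the prior, (3) completes the proof. ∎

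## Appendix B: Approximation of Smooth Positive Functions by Mixtures

We prove Lemma 3 by a higher-order correction of the mixing density, in the manner of Kruijer et al. (2010).

Choose a smooth function $u$ supported in $B_1$ such that $u*\phi_I$ has integral one and vanishing moments of orders $1,\dots,m-1$. These conditions prescribe finitely many moments of $u$ through a triangular system, so they can be met. Define
$$
\varrho(\theta)=\mathbf 1_{B_{3R/2}}(\theta)\int u(z)\,e^{F(\theta+S^{1/2}z)}\,dz .
$$
On $B_{3R/2}$, we have $\varrho=e^F(1+O(\tau))$. Hence $0\le\varrho\le4p_0$.

Let $x\in B$. Whenever $x+S^{1/2}v\in B_{2R}$, Taylor's theorem gives
$$
e^{F(x+S^{1/2}v)-F(x)}=1+T_x(v)+O(\tau^m|v|^me^{\tau|v|}).
$$
Here $T_x$ is a polynomial of degree less than $m$, with bounded coefficients and no constant term. Substitute this expansion, with $v=y+z$, into
$$
(\varrho*\phi_S)(x)=\iint\phi_I(y)\,\mathbf 1_{B_{3R/2}}(x+S^{1/2}y)\,u(z)\,e^{F(x+S^{1/2}(y+z))}\,dz\,dy .
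$$
The indicator equals one for $|y|\le R/2$. Removing it from the polynomial part therefore causes a relative error $O(n^{-2})$. After its removal, $T_x$ integrates to zero by the choice of $u$. Thus
$$\varrho*\phi_S=e^F\big(1+O(\tau^m+n^{-2})\big)\quad\text{on }B .$$
Outside $B$,
$$\int_{B^c}\varrho*\phi_S\le4P_0(B_{R/2}^c)+4\int_{|y|>R/2}\phi_I(y)\,dy\le Cn^{-3}.$$
Since $\int_Be^F\ge1/3$, it follows that $\int\varrho=(1+O(\tau^m+n^{-2}))\int_Be^F$. The probability measure $H$ with density $\varrho/\int\varrho$ has the required properties. ∎
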